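\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{The Price of Descent in Highly Smooth Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum methods are often made monotone by evaluating the extrapolated point and discarding it if the objective went up. We determine how many such uphill evaluations acceleration needs on highly smooth convex problems. If the $p$-th derivative is $H$-Lipschitz, $p\ge2$, and a minimizer lies within distance $D$, then the optimal error with $N$ queries, at most $R$ of which go uphill, is
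\[
\Theta\!\left(\frac{HD^{p+1}}{N^{p}(R+1)^{(p+1)/2}}\right).
\]
Thus cubic Newton and the basic tensor methods have the best rate possible for descent methods, and the optimal rate $N^{-(3p+1)/2}$ forces a constant fraction of the queries uphill. The lower bound covers randomized methods with any local oracle and loses no logarithm. For gradient methods we prove a contrasting result. If the Hessian is also Lipschitz, Nesterov's rate $O(N^{-2})$ is attainable without a single uphill evaluation. No weaker H\"older condition on the Hessian permits this.
\end{abstract}

\section{Introduction}
A basic task in machine learning is to solve
\begin{equation}\tag{P}
\min_{x\in\RR^d} f(x)
\end{equation}
from evaluations of $f$ and its derivatives. Gradient descent and regularized Newton methods lower the objective at every step. Their accelerated versions have better rates on convex problems but lose this property. A popular remedy is a function-value test \cite{BT,LL,YK}. For example, the APGnc method takes a proximal gradient step to $x_k$, forms
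\begin{equation}\label{eq:mom}
v_k=x_k+\beta_k(x_k-x_{k-1}),
\end{equation}
and continues from whichever of $x_k$ and $v_k$ has the smaller value. Li, Zhou, Liang and Varshney \cite{LZLV} proved that APGnc has the usual rates of descent methods under the Kurdyka-{\L}ojasiewicz (K\L) property. They also proposed APGnc$^+$, which raises $\beta_k$ after a passed test and lowers it after a failed one.

The test makes the reported iterates monotone, but the uphill point has still been evaluated. Could a good enough rule for the momentum pass the test always, or almost always, and still accelerate? Nesterov remarked that insisting on descent is too expensive for optimal methods on some problem classes \cite[Section 2.2]{Nbook}. We ask how expensive it is.

On general nonconvex problems it costs nothing. Gradient descent and the regularized tensor methods are already optimal for finding stationary points \cite{CDHS}, and gradient descent is optimal among deterministic first-order methods under K\L\ inequalities \cite{YFL,MKT}. On convex problems the known gap is large. With a Lipschitz Hessian, cubic Newton descends and has rate $N^{-2}$ \cite{NP}, while methods without this guarantee reach $N^{-3}$ \cite{N08} and $N^{-7/2}$ \cite{MS,KG,CHJJS}. This paper finds the whole trade-off between these rates and the number of uphill evaluations.

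\subsection{Main Contributions}
Call a query an \emph{ascent} if its function value exceeds that of the preceding query. We consider convex functions whose $p$-th derivative is $\nu$-H\"older, where $p\ge2$, and write $q=p+\nu$.

We prove that $N$ queries with at most $R$ ascents cannot guarantee an error below order $N^{-(q-1)}(R+1)^{-q/2}$. This holds for every randomized method and every local oracle. The proof uses a smooth convex maximum whose derivatives and range of dependence are both bounded independently of the number of arguments. With no restriction on ascents, it also removes the logarithmic loss from the randomized lower bound of \cite{GKNS}.

We give a deterministic method that matches this bound for all $N$ and $R$. Its steps can be about $\sqrt R$ times longer than the radius in which the Taylor model is accurate. Moreover, the Hessian may be arbitrarily large, so these steps must land in valleys that can be arbitrarily thin. We show that convexity and polynomial approximation together make the extrapolation \eqref{eq:mom} succeed in all but $O(R)$ iterations.

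Finally, we find the optimal rate of first-order methods with no ascents when the gradient is Lipschitz and the Hessian is $\nu$-H\"older. It is $N^{-(1+\nu)}$. The method replaces the test of APGnc by a prediction of its outcome.

\subsection{Comparison to Related Work}
\textbf{Monotone acceleration:} The methods in \cite{BT,LL,YK,LZLV} obtain monotone iterates by comparing trial points, and \cite{NGGD} does so by line search. These analyses do not limit the number of unsuccessful trials. Our count includes every evaluation.

\textbf{Tensor methods:} With a Lipschitz $p$-th derivative, the basic and accelerated tensor methods have rates $N^{-p}$ and $N^{-(p+1)}$ \cite{NP,N08,N21}. The framework of \cite{MS} leads to $N^{-(3p+1)/2}$, which is attained without logarithms in \cite{KG,CHJJS}. Our trade-off has $N^{-p}$ and $N^{-(3p+1)/2}$ as its endpoints.

\textbf{Lower bounds:} The exponent $(3p+1)/2$ is optimal for deterministic methods \cite{ASS} and, up to logarithms, for randomized methods \cite{GKNS}. We use the standard ideas of a maximum of hidden linear functions \cite{NY}, local smoothing \cite{GN,AH,GKNS} and random hidden directions \cite{WS}. Recent lower bounds for gradient descent with long steps \cite{MC,TFZH} concern prescribed stepsize schedules. Ours places no restriction on the form of the update.

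\textbf{Bundle methods:} Our upper bounds borrow null steps and aggregated cuts from bundle methods \cite{Kiw}, and the correction of an auxiliary point by cuts from level methods \cite{Lan}. The additional task here is to bound all null steps and ascents together by a quantity that can be far smaller than the number of iterations.

\section{Preliminaries and Assumptions}
Fix an integer $p\ge2$ and $\nu\in(0,1]$, and let $q=p+\nu$. Vectors carry the Euclidean norm and derivatives the induced operator norm. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

\begin{assum}\label{as}
The function $f:\RR^d\to\RR$ satisfies the following.
\begin{enumerate}
\item It is convex and has a minimizer $x^*$ in $\mathcal B=\{x:\|x\|\le D\}$. We write $f^*=f(x^*)$.
\item It is $p$ times differentiable, and $\|\nabla^pf(x)-\nabla^pf(y)\|\le H\|x-y\|^\nu$ for all $x,y$.
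\end{enumerate}
\end{assum}

The dimension is unrestricted, and methods know the parameters of the class. Let $T_y$ be the Taylor polynomial of degree $p$ at $y$, and let $\ell_y\le f$ be the tangent affine function at $y$. Assumption~\ref{as} gives
\begin{equation}\label{eq:taylor}
\|\nabla^kf(x)-\nabla^kT_y(x)\|\le H\|x-y\|^{q-k},\qquad k=0,1,2.
\end{equation}

\begin{definition}[Method]
A method adaptively queries at most $N$ points $y_1,y_2,\dots$ and then returns any point $\hat x$. A method of order $p$ receives $T_y$ at a query $y$, and a first-order method receives $f(y)$ and $\nabla f(y)$. An oracle is local if its answer at $y$ is the same for any two functions that agree near $y$.
\end{definition}

\begin{definition}[Ascent]
The query $y_k$, $k\ge2$, is an ascent if $f(y_k)>f(y_{k-1})$. A descent method makes no ascent on any function of the class.
\end{definition}

\section{Main Results}
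This section states the results and describes the algorithms. The proofs are in the supplementary materials.

\subsection{Lower Bound}
\begin{thm}\label{thm:lower}
Let $0\le R<N$ be integers. For every randomized method with $N$ queries to a local oracle, there is a function satisfying Assumption~\ref{as}, in dimension polynomial in $N$, with the following property. With probability at least $3/4$, either the method makes more than $R$ ascents or
\[
f(\hat x)-f^*\ge \frac{c\,HD^q}{N^{q-1}(R+1)^{q/2}}.
\]
\end{thm}

At $R=0$, Theorem~\ref{thm:lower} says that no descent method improves on the order of the basic tensor method, even with unlimited memory and all local information. It applies in particular to Newton-type methods with line searches or trust regions, once their trial points are counted as queries.

The hard function alternates hidden ramps and walls. To see a ramp, the method must come down to a prescribed level. A wall then rises at a random position along that ramp. The method must either advance slowly or, with high probability, go uphill when it meets the wall.

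\subsection{A Matching Momentum Method}
\begin{thm}\label{thm:upper}
Let $0\le R<N$ be integers. There is a deterministic method of order $p$ that, under Assumption~\ref{as}, makes at most $N$ queries and at most $R$ ascents, and returns a point with
\[
f(\hat x)-f^*\le \frac{C\,HD^q}{N^{q-1}(R+1)^{q/2}}.
\]
\end{thm}

Hence, for $q-1<s\le(3q-2)/2$, the rate $O(N^{-s})$ costs $\Theta(N^{2(s-q+1)/q})$ ascents. With a Lipschitz Hessian, the three classical rates $N^{-2}$, $N^{-3}$ and $N^{-7/2}$ cost $0$, $\Theta(N^{2/3})$ and $\Theta(N)$ ascents, respectively.

The method consists of a descent phase followed by stages of Algorithm~\ref{alg:stage}. A stage has parameters $t\ge2$ and $\rho\ge1$ with $\rho^2\le t$. It uses units of length and value in which $H=1/10$ and $D=\rho t$. It maintains a point $x$, a target $z$, an affine function $\ell\le f$, an estimate $g$ of $\nabla\ell$, and an estimate $u$ of $f(x)$. With $v=x+(z-x)/t$, define
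\begin{equation}\label{eq:V}
V(x,z,\ell)=f(x)-\min_\xi\{\ell(\xi)+\tfrac12\|\xi-v\|^2\}
=f(x)-\ell(v)+\tfrac12\|\nabla\ell\|^2 .
\end{equation}
To \emph{correct} $z$ means to leave it unchanged if $V\ge4$, and otherwise to set
\[
z\gets z-t(4-V)\nabla\ell/\|\nabla\ell\|^2,
\]
which makes $V=4$. The stage returns its current $x$ as soon as it has made $C_1t$ queries or $C_1\rho^2$ ascents, where $C_1$ is a large integer depending only on $p$. It also returns $x$ if a correction is undefined or gives $\|z\|>2D$.

\begin{algorithm}[ht]
\caption{One stage of the momentum method with few ascents}\label{alg:stage}
\begin{algorithmic}
\STATE \textbf{Input:} $x,t,\rho$. Query $x$.
\WHILE{$\|\nabla f(x)\|>2$}
\STATE $x\gets\argmin_{\|\xi-x\|\le1}\{T_x(\xi)+\frac12\|\xi-x\|^2\}$. Query $x$.
\ENDWHILE
\STATE $z\gets0$, $\ell\gets\ell_x$, $g\gets\nabla f(x)$, $u\gets f(x)$. Correct $z$.
\LOOP
\STATE $v\gets x+(z-x)/t$, $y\gets v-g$. Query $y$.
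\STATE $x^+\gets\argmin_{\|\xi-y\|\le1}\{T_y(\xi)+\frac12\|\xi-v\|^2\}$.
\STATE Let $\lambda\ge0$ be the multiplier, so that $\nabla T_y(x^+)+x^+-v+\lambda(x^+-y)=0$.
\IF{$\|x^+-y\|<1$ and $T_y(x^+)+\frac12\|x^+-v\|^2\le u-2$}
\STATE \emph{Accept:} $x\gets x^+$, $g\gets v-x^+$, $u\gets T_y(x^+)$, $\ell\gets\ell_{x^+}$ (not evaluated).
\ELSE
\STATE \emph{Reject:} query $x$ and $x^+$.
\STATE $\ell\gets(\lambda\ell+\ell_{x^+})/(1+\lambda)$, $g\gets\nabla\ell$, $u\gets f(x)$. Correct $z$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

The subproblems are strongly convex by \eqref{eq:taylor}. An accepted iteration makes only one query. Its tangent is needed only if the next iteration is rejected, and the query at $x$ then supplies it. After an accepted move from $x_{k-1}$ to $x_k$, the next query is
\begin{equation}\label{eq:extra}
y_{k+1}=x_k+\beta(x_k-x_{k-1}),\qquad\beta=1-1/t,
\end{equation}
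which is the extrapolation used by APGnc.

\subsection{First-Order Acceleration without Ascents}
For $q=3$ and $R=0$, Theorem~\ref{thm:lower} allows the rate $N^{-2}$. The next result shows that function values and gradients suffice to attain it.

\begin{thm}\label{thm:first}
Let Assumption~\ref{as} hold with $p=2$, and let $\nabla f$ be $L$-Lipschitz. Algorithm~\ref{alg:first} makes no ascent, and after $N$ queries its last query $x$ satisfies
\[
f(x)-f^*\le C\left(\frac{LD^2}{N^2}+\frac{HD^{2+\nu}}{N^{1+\nu}}\right).
\]
The optimal worst-case error of deterministic first-order descent methods on this class is
\[
\Theta\left(\frac{LD^2}{N^2}+\min\left\{\frac{LD^2}{N},\frac{HD^{2+\nu}}{N^{1+\nu}}\right\}\right).
\]
\end{thm}

\begin{algorithm}[ht]
\caption{Momentum with a predicted test}\label{alg:first}
\begin{algorithmic}
\STATE \textbf{Input:} $x=0$. Query $x$. Let $\Pi$ be the projection onto $\mathcal B$.
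\FOR{$t=2,4,8,\dots$}
\STATE $z\gets0$, $r\gets4D/t$, $\varepsilon\gets LD^2/t^3+2Hr^q$.
\FOR{$51t$ iterations}
\STATE $w\gets(z-x)/t$.
\IF{$\|\nabla f(x)\|^2\ge2L\varepsilon$}
\STATE $x\gets x-\nabla f(x)/L$. Query $x$.
\ELSIF{$\inner{\nabla f(x)}{w}\ge-\varepsilon$}
\STATE $g\gets\nabla f(x)$, $z\gets\Pi(z-\frac t{4L}g)$.
\ELSE
\STATE $b\gets\min\{1,\varepsilon/(L\|w\|^2)\}$. Query $x'=x+bw$.
\STATE $g\gets\nabla f(x)+(\nabla f(x')-\nabla f(x))/b$, \ $u\gets f(x)+\frac12\inner{\nabla f(x)+g}{w}$.
\IF{$u\le f(x')-2\varepsilon$}
\STATE $x\gets x+w$. Query $x$.
\ELSE
\STATE $x\gets x'$, $z\gets\Pi(z-\frac t{4L}g)$.
\ENDIF
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:first} first takes a short, safe step along the momentum direction. This predicts the value and gradient at the extrapolated point. If the prediction is unfavorable, the predicted gradient corrects the direction and the point is not visited.

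Extra smoothness cannot improve the order of unrestricted gradient methods, because quadratics are already hardest for them. For descent methods it raises the optimal exponent continuously from $1$ to $2$.

\section{Conclusion}
The optimal exponent $(3p+1)/2$ of highly smooth convex optimization splits into two parts. Descent alone provides $p$, and the remaining $(p+1)/2$ must be paid for with uphill evaluations. Gradient methods can avoid such evaluations entirely, at their optimal rate, when the Hessian is Lipschitz. These results concern oracle complexity in high dimension. The algorithms use the parameters of the class, and the constants are not optimized. The first-order trade-off for H\"older Hessians with a positive budget of ascents is left open.

\clearpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{lemma}[Smooth maximum]\label{lem:max}
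There is a function $M$ of finite nonempty real tuples such that, on each $\RR^n$:
\begin{enumerate}
\item $M$ is convex and nondecreasing in each coordinate, and $\max z-1\le M(z)\le\max z$.
\item Deleting a coordinate never increases $M$. It leaves $M$ unchanged if that coordinate is at most $\max z-1$.
\item $M$ is of class $C^{p+1}$, and $\|\nabla^kM\|\le C$ for $1\le k\le p+1$, independently of $n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m=p+2$ and $S(z,r)=\sum_j(z_j-r)_+^m$. For $s\in(0,1]$ let $r_s(z)=\min\{r:S(z,r)\le s\}$. The epigraph of $r_s$ is the convex set $\{S\le s\}$, and $\max z-1\le r_s(z)\le\max z$. Coordinates at most $\max z-1$ do not contribute to $S$ in this range of $r$. So each $r_s$ has properties 1 and 2.

Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. The average
\[
M(z)=\int_{1/2}^1\chi'(s)\,r_s(z)\,ds
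\]
inherits properties 1 and 2. For $a<\max z-1$ we have $r_s(z)=a+\int_a^\infty\mathbf 1\{S(z,r)>s\}\,dr$, and hence
\[
M(z)=a+\int_a^\infty\chi(S(z,r))\,dr .
\]
Locally in $z$, this is the integral of a $C^{p+1}$ function over a fixed bounded interval. The $z$-derivatives of the integrand vanish unless $0<S\le1$, which confines $r$ to an interval of length one. There, H\"older's inequality gives, for $1\le k\le p+1$,
\[
|\nabla_z^kS[h,\dots,h]|\le m^k\sum_j(z_j-r)_+^{m-k}|h_j|^k\le m^kS^{1-k/m}\|h\|_m^k\le m^k\|h\|^k .
\]
The chain rule proves property 3.
\end{proof}

\begin{prop}\label{prop:hard}
For $0\le R<N$ there are a number $D_0\le CN\sqrt{R+1}$ and a random convex function $f$, in dimension polynomial in $N$, as follows. The function has a minimizer of norm $D_0$, and $\|\nabla^kf\|\le C$ for $1\le k\le p+1$. With probability at least $3/4$, any given method with $N$ local queries makes more than $R$ ascents or has error at least $40N$.
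\end{prop}

\begin{proof}
\textbf{Step 1: the function.} Set
\[
W=4(R+1),\qquad n=\lceil4N/W\rceil,\qquad\sigma=20n,\qquad\lambda_i=(2W-i)\sigma\quad(1\le i\le W).
\]
Then $80N\le W\sigma\le160N$. Divide the coordinates into $2W$ blocks of size $n_0$, and let $e_j$ be a uniformly random coordinate vector of block $j$. Let $b_i$ be uniform on $[25\sigma,50\sigma]$. All these choices are independent. Ramp $i$ and wall $i$ are the pieces
\[
h_{2i-1}(x)=\lambda_i-\inner{e_{2i-1}}{x},\qquad
h_{2i}(x)=\lambda_i-b_i+100\inner{e_{2i-1}}{x}-\inner{e_{2i}}{x}.
\]
Let $x^*=(\lambda_1+1)\sum_i(e_{2i-1}+101e_{2i})$. Its norm $D_0$ is not random and is at most $CN\sqrt{R+1}$. Put $B=D_0+2$ and $h_0(x)=200(\sqrt{1+\|x\|^2}-B)$, and define
\[
f_J=M(0,h_0,\dots,h_J),\qquad\phi_J=\max\{0,h_0,\dots,h_J\},\qquad f=f_{2W}.
\]
By Lemma~\ref{lem:max}, $f$ is convex and is at least the value $M(0)\le0$ of the one-term tuple. Equality holds at $x^*$, where every $h_j$ is at most $-1$. The linear part of $(h_1,\dots,h_{2W})$ has operator norm at most $102$, and $h_0$ has bounded derivatives of orders $1$ to $p+1$. The chain rule gives the derivative bounds.

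\textbf{Step 2: a simulated run.} Fix the random seed of the method, and extend the method arbitrarily to inconsistent answers. By repeating its last query, we may assume that it makes exactly $N$ queries. Treat the output as query $N+1$.

Keep a counter $J$, initially $0$. At a query $y$ with $J<2W$, compute
\[
\bar h=h_{J+1}(y)+\inner{e_{J+1}}{y},
\]
an expression that does not involve $e_{J+1}$. If $\bar h>\phi_J(y)-2$, say that $y$ \emph{exposes} piece $J+1$, and increase $J$ by one. Every query is then answered using $f_J$.

Let $E$ be the event that $|\inner{e_j}{y}|\le1/400$ for every query $y$ with $\|y\|\le4B$ and every piece $j\ge1$ not exposed before that query. The run with its counter capped at $j-1$ is independent of $e_j$. It has the same queries as the simulated run up to and including the one that exposes piece $j$. A vector of norm at most $4B$ has at most $(1600B)^2$ coordinates exceeding $1/400$ in absolute value. Therefore
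\[
\Pr(E^c)\le2W(N+1)(1600B)^2/n_0\le0.09
\]
for a suitable $n_0$ polynomial in $N$.

We claim that, on $E$, all answers agree with those for $f$. We also claim that, if the first unexposed piece before a query $y$ is ramp $i$ or wall $i$, then
\begin{equation}\label{eq:levels}
f(y)\ge\lambda_i-\sigma,\qquad\text{and}\qquad|f(y)-\bar h|\le2\quad\text{if $y$ exposes it.}
\end{equation}
If $\|y\|>4B$, then $h_0(y)\ge150\|y\|$, while $\bar h$ and all other pieces are at most $102\|y\|$. Nothing is exposed, and the claims follow from Lemma~\ref{lem:max}.

Let $\|y\|\le4B$, and let $J$ be the counter before the query. We have
\[
\max\{\phi_J(y),\bar h\}\ge\lambda_i-\sigma/2.
\]
Indeed, if the next piece is the ramp, then $\bar h=\lambda_i$. If it is the wall, then either $\inner{e_{2i-1}}{y}\le\sigma/2$ and the ramp is at least $\lambda_i-\sigma/2$, or $\bar h\ge\lambda_i$.

On $E$, we have $|h_{J+1}(y)-\bar h|\le1/2$, and $h_j(y)\le\lambda_i-\sigma+1/2$ for all $j>J+1$. Since $\sigma\ge20$, these later pieces can be deleted in a neighborhood of $y$. If $y$ does not expose piece $J+1$, then $h_{J+1}(y)\le\phi_J(y)-3/2$, so that piece can be deleted too. If it does, then $\bar h-1/2\le\phi_{J+1}(y)\le\bar h+2$. Lemma~\ref{lem:max} now gives both claims.

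\textbf{Step 3: the cost of a wall.} Phase $i$ consists of the queries after the one exposing ramp $i$, up to and including the one exposing wall $i$. Call it \emph{quiet} if it ends within the first $N$ queries, has at most $n$ queries, and contains no ascent. We show that
\begin{equation}\label{eq:quiet}
\Pr(E\text{ holds and phase $i$ is quiet})\le0.08 .
\end{equation}
Condition on everything except $b_i$, and consider the run with its counter capped at $2i-1$. This run does not depend on $b_i$. If it never exposes ramp $i$, there is nothing to prove. Otherwise let $u_0$ be the exposing query and $u_1,u_2,\dots$ the later ones. Put $a_k=f_{2i-1}(u_k)$ and $\bar a_k=\max\{a_k,\lambda_i-\sigma\}$.

Suppose that $E$ holds and phase $i$ is quiet with $k$ queries. These queries are $u_1,\dots,u_k$. By \eqref{eq:levels} and $f\ge f_{2i-1}$,
\[
\lambda_i+2\ge a_0\ge\dots\ge a_{k-1}\ge f(u_k)\ge\bar a_k .
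\]
The second part of \eqref{eq:levels} then gives
\[
\lambda_i-b_i+100\inner{e_{2i-1}}{u_k}\in[\bar a_k-2,\ \bar a_{k-1}+2].
\]
Let $k^*\le n$ be the largest index with $\lambda_i+2\ge a_0\ge\dots\ge a_{k^*}$. It does not depend on $b_i$, and $k\le k^*$. So $b_i$ lies in a fixed union of intervals of total length at most
\[
\sum_{k=1}^{k^*}(\bar a_{k-1}-\bar a_k+4)\le\sigma+2+4n\le2\sigma .
\]
As $b_i$ is uniform on an interval of length $25\sigma$, this proves \eqref{eq:quiet}.

\textbf{Step 4: counting.} Suppose that all phases end within $N$ queries and there are at most $R$ ascents. At most $W/4$ phases have more than $n$ queries, and at most $W/4$ contain an ascent. So at least $W/2$ are quiet. By \eqref{eq:quiet} and Markov's inequality, this happens together with $E$ with probability at most $0.16$.

Hence, with probability at least $0.75$, the event $E$ holds and either there are more than $R$ ascents or some piece is unexposed after $N$ queries. In the latter case, \eqref{eq:levels} gives $f(\hat x)-f^*\ge(W-1)\sigma\ge40N$.
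\end{proof}

To finish the proof of Theorem~\ref{thm:lower}, note that the bounds on $\nabla^pf$ and $\nabla^{p+1}f$ make $\nabla^pf$ $\nu$-H\"older with constant $C$. Apply the method to
\begin{equation}\label{eq:scale}
x\mapsto\Lambda f(D_0x/D),\qquad\Lambda=cH(D/D_0)^q .
\end{equation}
This function satisfies Assumption~\ref{as}. Rescaling preserves ascents and turns the error bound into $40N\Lambda$, which has the stated order. Averaging yields one realization of $f$ for which the probability over the seed is at least $3/4$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
We first analyze one stage in its own units. For an iteration of the main loop, using the values of $x$ and $\ell$ at its start, put
\[
\delta=x^+-y,\quad a=f(x)-\ell_{x^+}(x),\quad b=f(x^+)-\ell(x^+),\quad
A=f(x)-f(x^+)-\tfrac12\|x^+-v\|^2 .
\]
Convexity gives $a,b\ge0$. By \eqref{eq:taylor}, both function estimates in the test have error at most $1/10$. So $A\ge1.8$ in an accepted iteration, and $A<2.2$ in a rejected iteration with $\|\delta\|<1$. In particular, $f(x)$ never increases in the main loop. Write $e=g-\nabla\ell$, and define the potential
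\[
P=V(x,z,\ell)+\|z-x^*\|^2/t^2+\|e\|^2 .
\]

\begin{lemma}\label{lem:pot}
As long as $f(x)-f^*\ge4t$, the following hold.
\begin{enumerate}
\item Corrections are well defined and increase neither $\|z-x^*\|$ nor $P$.
\item Before any correction, an iteration decreases $P$ by at least $\|\delta\|^2/5$. An accepted iteration decreases it by at least $(a+b+\|\delta\|^2)/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G=\nabla\ell$. The function $V$ is affine in $z$ with gradient $-G/t$. Since $\ell\le f$,
\[
V(x,x^*,\ell)\ge(f(x)-f^*)/t+\tfrac12\|G\|^2\ge4+\tfrac12\|G\|^2 .
\]
So $V<4$ implies $G\ne0$. The corrected point is $z'=z-t\gamma G$, where $\gamma\|G\|^2=4-V$ is the increase of $V$. As $V(x,z',\ell)=4$, we have $\inner{G}{z'-x^*}\ge t\|G\|^2/2$. Therefore
\[
\|z-x^*\|^2-\|z'-x^*\|^2\ge2t\gamma\inner{G}{z'-x^*}\ge t^2\gamma\|G\|^2,
\]
which proves the first claim.

For the second, let $\tau=1/(1+\lambda)$ and $\bar\ell=(1-\tau)\ell+\tau\ell_{x^+}$. Put
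\[
e^+=\nabla T_y(x^+)-\nabla f(x^+),\qquad\bar e=(1-\tau)e+\tau e^+ .
\]
Then $\|e^+\|\le\|\delta\|/10$. Since $x^+-v=\delta-g$, the optimality condition reads $\nabla T_y(x^+)=g-\delta/\tau$. It follows that
\[
x^+-v+\nabla\ell=\delta-e,\qquad x^+-v+\nabla\bar\ell=-\bar e .
\]
Evaluating the quadratic in \eqref{eq:V} at $\xi=x^+$ now gives
\begin{equation}\label{eq:Vid}
V(x,z,\ell)=A+b+\tfrac12\|\delta-e\|^2,\qquad
V(x,z,\bar\ell)=A+(1-\tau)b+\tfrac12\|\bar e\|^2 .
\end{equation}
In both branches the new affine function is $\bar\ell$, because $\tau=1$ upon acceptance. The new value of $e$ is $e^+$ or $0$. Also,
\[
\tfrac12\|\delta-e\|^2\ge\tfrac14\|\delta\|^2-\tfrac12\|e\|^2,\qquad
\|\bar e\|^2\le\|e\|^2+\|\delta\|^2/100 .
\]
So updating $\ell$ and $e$ decreases $P$ by at least $\tau b+\|\delta\|^2/5$. Upon acceptance $x$ also moves, and
\[
V(x^+,z,\ell_{x^+})-V(x,z,\ell_{x^+})=-(1-1/t)a-(f(x)-f(x^+))/t\le-a/2 .\qedhere
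\]
\end{proof}

The next lemma shows that an ascent among accepted iterations consumes a fixed amount of potential. It uses no upper bound on the Hessian. We index an accepted iteration by $k$ if it queries $y_k$ and moves from $x_{k-1}$ to $x_k=y_k+\delta_k$.

\begin{lemma}\label{lem:asc}
If iterations $k$, $k+1$ and $k+2$ are accepted, then
\[
f(y_{k+1})-f(y_k)\le-0.9+CS,\qquad S=\sum_{j=k}^{k+2}(a_j+b_j+\|\delta_j\|^2).
\]
\end{lemma}

\begin{proof}
Let $G_j=\nabla f(x_j)$, and let $g_j$ be the value of $g$ after iteration $j$. Then $\|g_j-G_j\|\le\|\delta_j\|/10$ and $g_{k+1}=g_k-\delta_{k+1}$. The function $h=f-\ell_{x_k}$ is convex and nonnegative, with $h(x_k)=0$ and $h(x_{k-1})=a_k$. We first bound $h(x_{k+2})$.

The affine function $\ell_{x_{k+1}}-\ell_{x_k}$ equals $-a_{k+1}$ at $x_k$ and $b_{k+1}$ at $x_{k+1}$. Its slope has norm at most $1.1\|\delta_{k+1}\|+0.1\|\delta_k\|$. By \eqref{eq:extra},
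\[
h(x_{k+2})=b_{k+2}+b_{k+1}+\beta(b_{k+1}+a_{k+1})+\inner{G_{k+1}-G_k}{\delta_{k+2}}\le2S .
\]
Put $s=x_k-x_{k-1}$, $\mu=\beta(1+\beta)\le2$ and $w=(1+\beta)\delta_{k+1}+\delta_{k+2}$. Then
\[
x_{k+2}=x_k+\mu s+w,\qquad\|w\|\le3,\qquad\|w\|^2\le5S .
\]
The point $x_k+w/(1+\mu)$ is a convex combination of $x_{k-1}$ and $x_{k+2}$. Hence
\[
0\le h(x_k+\zeta w)\le2S\qquad\text{for }0\le\zeta\le1/3 .
\]
By \eqref{eq:taylor}, for $|\zeta|\le2$ the function $\zeta\mapsto h(x_k+\zeta w)$ differs from a polynomial of degree at most $p$ by at most $(2\|w\|)^q\le CS$. On such polynomials the supremum norms over $[0,1/3]$ and $[-2,0]$ are equivalent. Since $\beta\ge1/2$, we obtain $h(x_k-w/\beta)\le CS$. Now
\[
y_{k+1}=\frac1{1+\beta}\,x_{k+2}+\frac\beta{1+\beta}\,(x_k-w/\beta),
\]
so $h(y_{k+1})\le CS$. Together with $h(y_k)\ge0$, this gives
\[
f(y_{k+1})-f(y_k)\le CS+\beta\inner{G_k}{s}+\inner{G_k}{\delta_k}.
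\]
Finally, $\inner{G_k}{s}=a_k-A_k-\frac12\|g_k\|^2$. Thus $\beta\inner{G_k}{s}\le a_k-0.9-\frac14\|g_k\|^2$, while $\inner{G_k}{\delta_k}\le\frac14\|g_k\|^2+1.1\|\delta_k\|^2$. Adding these bounds proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stage}
Let $C_0=(16(p+1))^{p+1}$. Suppose that the input of a stage satisfies $f(x_{\rm in})-f^*\le C_0t$ and $\|x_{\rm in}-x^*\|\le(4+4C_0)D$. If $C_1$ is large enough in terms of $p$, then its output satisfies
\[
f(x_{\rm out})-f^*<4t,\qquad
\|x_{\rm out}-x^*\|\le\max\{\|x_{\rm in}-x^*\|,4D\}+4C_0D/\rho .
\]
\end{lemma}

\begin{proof}
The constants $C$ in this proof do not depend on $C_1$.

A step of length $l\le1$ in the initial while loop decreases $f$ by at least $0.4l^2$. If $l<1$, the new gradient has norm at most $1.1$ and the loop ends. So this loop makes no ascent and takes at most $2.5C_0t+1\le4C_0t$ steps. It moves $x$ by at most $4C_0t=4C_0D/\rho$.

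In an accepted iteration, $x^++\nabla f(x^+)=v-e^+$ and $\inner{\nabla f(x^+)}{x^+-x^*}\ge0$. The stopping rule ensures $\|z-x^*\|\le3D$. Hence
\[
\|x^+-x^*\|\le\|v-x^*\|+0.1\le(1-1/t)\|x-x^*\|+4D/t .
\]
This proves the distance bound at all times. It also gives $\|z-x\|/t\le C\rho$.

Suppose that $f(x_{\rm out})-f^*\ge4t$. By monotonicity, Lemma~\ref{lem:pot} applies throughout the stage. In particular $\|z-x^*\|\le D$, so no correction stops the stage. At the start of the main loop, $\|\nabla f(x)\|\le2$ gives $P\le C\rho^2$. At all later times,
\[
P\ge V\ge-\frac{\|z-x\|^2}{2t^2}\ge-C\rho^2 .
\]
So the total decrease of $P$ is at most $C\rho^2$.

A rejection with $\|\delta\|=1$ decreases $P$ by at least $1/5$. At a rejection with $\|\delta\|<1$ we have $\tau=1$, and \eqref{eq:Vid} gives $V<3$ just before the correction. Just after the preceding correction, $V$ was at least $4$. At both moments $z$ is the same and $e=0$, so $P$ has decreased by at least $1$ in between. These time intervals are disjoint. Hence there are at most $C\rho^2$ rejections. There are at most $C_0t$ acceptances, since each lowers $f$ by at least $1.8$. As $\rho^2\le t$, the stage makes at most $Ct$ queries.

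Call a main-loop query \emph{interior} if its iteration and both neighboring iterations are accepted. By Lemma~\ref{lem:asc}, an interior ascent requires $S\ge c$. By Lemma~\ref{lem:pot}, the sums $S$ add up to at most $C\rho^2$. The number of other main-loop queries is at most five per rejection, plus a constant. Including the first query of the stage, there are at most $C\rho^2$ ascents.

For large $C_1$, neither budget has been reached. This contradicts the fact that the stage stopped.
\end{proof}

\noindent\textbf{The descent phase.} Return to the original units. Starting from $x_0=0$, run the basic tensor method \cite{NP,N21} on $\mathcal B$:
\[
x_{k+1}\in\argmin_{x\in\mathcal B}\{T_{x_k}(x)+H\|x-x_k\|^q\}.
\]
By \eqref{eq:taylor} it makes no ascent. Comparison with $x_k+\tau(x^*-x_k)$ shows that $\Delta_k=f(x_k)-f^*$ satisfies
\[
\Delta_{k+1}\le(1-\tau)\Delta_k+2H(2\tau D)^q\qquad(0\le\tau\le1).
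\]
Take $\tau=1-(k/(k+1))^q\le q/(k+1)$, multiply by $(k+1)^q$ and sum. After $n$ queries,
\begin{equation}\label{eq:base}
\Delta_n\le2H(2qD)^q/n^{q-1}.
\end{equation}
If $R<8C_1$, taking $n=N$ proves the theorem.

\medskip\noindent\textbf{The stages.} Otherwise, let $J\ge1$ be the largest integer with $2C_14^J\le R$, and put $n=\lfloor N/(2C_14^J)\rfloor\ge1$. After $n$ queries of the descent phase, run stages $j=1,\dots,J$ with
\[
t_j=4^jn,\qquad\rho_j=2^j .
\]
Stage $j$ uses the length unit $r_j=D/(\rho_jt_j)$ and the value unit $10Hr_j^q$, which give the required normalization. In the original units, its target error $4t_j$ becomes
\[
\epsilon_j=\frac{40HD^q}{t_j^{q-1}\rho_j^q}.
\]
We check the hypotheses of Lemma~\ref{lem:stage} by induction. The bound on the value follows from \eqref{eq:base} for $j=1$, and from $\epsilon_{j-1}=8^q\epsilon_j/4$ afterwards. The bound on the distance follows from $\|x_n-x^*\|\le2D$ and $\sum_j1/\rho_j\le1$.

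The method makes at most $2C_14^Jn\le N$ queries and at most $2C_14^J\le R$ ascents. Since $t_J\ge N/(4C_1)$ and $\rho_J^2>R/(8C_1)$, its final error, which is at most $\epsilon_J$, has the stated order. \qed

\section{Proof of Theorem~\ref{thm:first}}
\textbf{No query is an ascent.} At the start of each iteration, $x$ is the most recent query. A gradient step does not increase $\|x-x^*\|$, and every other move is toward a point of $\mathcal B$. So $\|x-x^*\|\le2D$ and $\|w\|\le r$ throughout. A gradient step lowers $f$ by at least $\varepsilon$.

In the last branch, put $v=x+w$. The short step satisfies
\[
f(x')\le f(x)-b\varepsilon+\tfrac L2b^2\|w\|^2\le f(x).
\]
Since $b\le1$, \eqref{eq:taylor} gives $\|g-\nabla T_x(v)\|\le Hr^{q-1}$. Also $T_x(v)=f(x)+\frac12\inner{\nabla f(x)+\nabla T_x(v)}{w}$. Therefore
\begin{equation}\label{eq:pred}
\|g-\nabla f(v)\|\le\varepsilon/r,\qquad|u-f(v)|\le\varepsilon .
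\end{equation}
If the predicted test passes, then $f(v)\le f(x')-\varepsilon$. Thus there are no ascents, and every iteration lowers $f$ by at least $\varepsilon$ or updates $z$.

\medskip\noindent\textbf{Updates of $z$.} We claim that each update satisfies
\begin{equation}\label{eq:cut}
\inner{g}{z-x^*}\ge\frac t{8L}\|g\|^2+f(x)-f^*-11t\varepsilon,
\end{equation}
where $x$ and $z$ are the values at the start of the iteration. In the middle branch, the left side is at least $f(x)-f^*-t\varepsilon$ and $\|g\|^2<2L\varepsilon$, so \eqref{eq:cut} holds.

Suppose now that the predicted test fails. We have $b\|w\|\le\sqrt{\varepsilon/L}$ and $\|\nabla f(x)\|\le\sqrt{2L\varepsilon}$. Convexity gives $f(x')\ge f(x)-2\varepsilon$, and then \eqref{eq:pred} gives $f(v)\ge f(x)-5\varepsilon$.

Both $g$ and $\nabla f(v)$ lie within $Lr$ of $\nabla f(x)$. With \eqref{eq:pred}, this yields $\|g-\nabla f(v)\|^2\le2L\varepsilon$, and so
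\[
\|g\|^2\le2\|\nabla f(v)-\nabla f(x)\|^2+16L\varepsilon .
\]
A convex function with $L$-Lipschitz gradient satisfies \cite[Theorem 2.1.5]{Nbook}
\[
\inner{\nabla f(v)}{v-x}\ge f(v)-f(x)+\frac1{2L}\|\nabla f(v)-\nabla f(x)\|^2 .
\]
Combining these bounds with \eqref{eq:pred} and $\|v-x^*\|\le2D=tr/2$, we get
\[
\inner{g}{w}\ge\frac{\|g\|^2}{4L}-10\varepsilon,\qquad
\inner{g}{v-x^*}\ge f(x)-f^*-5\varepsilon-\frac{t\varepsilon}2 .
\]
Since $z-x^*=(t-1)w+(v-x^*)$ and $t\ge2$, inequality \eqref{eq:cut} follows.

\medskip\noindent\textbf{The rate.} While $f(x)-f^*\ge12t\varepsilon$, \eqref{eq:cut} shows that each update decreases $\|z-x^*\|^2$ by at least $t^2\varepsilon/(2L)\ge D^2/(2t)$. So there are at most $2t$ such updates for a given $t$. If the inner loop starts with error at most $48t\varepsilon$, then at most $48t$ of its iterations lower $f$ by $\varepsilon$. Hence it ends with error below $12t\varepsilon$.

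The starting condition holds for $t=2$, because $f(0)-f^*\le LD^2/2$. It persists because
\[
t\varepsilon=LD^2/t^2+2H(4D)^q/t^{q-1}
\]
shrinks by a factor of at most $4$ when $t$ doubles. Completing all loops up to $t$ takes at most $1+204t$ queries. This proves the upper bound for $N\ge409$. For smaller $N$ it follows from the initial error.

\medskip\noindent\textbf{Optimality.} Gradient descent is a descent method with error at most $LD^2/(2N)$. Choosing between it and Algorithm~\ref{alg:first} gives the stated order as an upper bound.

Every deterministic first-order method with $N$ queries has error at least $cLD^2/N^2$ on some convex quadratic with $L$-Lipschitz gradient and a minimizer in $\mathcal B$ \cite{NY,Nem}. Such a quadratic belongs to our class. Next, apply Proposition~\ref{prop:hard} with $R=0$, so that $D_0\le CN$, and use
\[
\Lambda=c\min\{L(D/D_0)^2,\ H(D/D_0)^q\}
\]
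in \eqref{eq:scale}. The rescaled function satisfies both smoothness conditions. It forces an error of at least $c\min\{LD^2/N,\ HD^q/N^{q-1}\}$ on every descent method. The larger of the two lower bounds is at least half their sum. \qed

\end{document}
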